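# Influence Maximization under $t$-wise Independence: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The independent cascade (IC) model assumes that all edges of a network act independently. The correlation robust model of Chen, Padmanabhan, Lim and Natarajan assumes only their marginals. We study the models in between, where every $t$ edges are independent and an adversary chooses the remaining dependence. We show that the distribution of the number of adopters follows the IC prediction up to $t^2/\log^4 t$ adopters, in order of magnitude. This holds on every directed graph, whatever its size, edge likelihoods and seed set. The exponent $2$ is optimal. It follows that the worst-case price of correlations on $n$ nodes is $t^2/n$, up to a factor $O(\log^4 t)$, whenever $n\ge Ct^3\log^2 n$. The price tends to $1$ on all graphs once $t\gg\sqrt n\log^2 n$. In that range, greedy seeding under IC is a $(1-1/e-o(1))$-approximation for the robust problem.

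## 1 Introduction

A social network is modeled by a directed graph $G=(V,E)$ on $n$ nodes. A random vector $\tilde{\mathbf c}\in\{0,1\}^E$ marks each edge $e$ as live with probability $p_e$. A nonempty seed set $\mathcal S$ influences the $R(\tilde{\mathbf c},\mathcal S)$ nodes that it reaches along live edges. We call the influenced nodes outside $\mathcal S$ *adopters* and write $Z=R-|\mathcal S|$ for their number. Influence maximization asks for at most $k$ seeds that maximize the expectation of $R$.

This expectation depends on the joint law of the edges. Kempe et al. (2003) use the product law $\theta_{ic}$, which gives the influence function $f^{ic}$. Chen et al. (2020) use the worst law with marginals $\mathbf p$, which gives $f^{corr}$. The two models can disagree badly. An example in the latter paper, credited there to Ma, has an optimal IC seed that earns only an $O(1/n)$ fraction of the robust optimum.

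That example works by making two consecutive edges mutually exclusive, so pairwise independence already rules it out. This raises the question we study: *how much independence does the IC prediction need?* Suppose that every $t$ edges are independent. The probability of any fixed tree with $t$ adopters is then known, and one might expect the prediction to hold for about $t$ adopters. We show that the correct scale is $t^2$.

**Contributions:**

(1) In Section 3 we prove that all $t$-wise independent laws give the event $\{Z\ge r\}$ the same probability up to $O(\sqrt r\log^2 t/t)$. The bound does not depend on the graph, the likelihoods or the number of seeds.

(2) In Section 4 we deduce that the price of correlations is at least a constant times $\min\{1,t^2/(n\log^4 t)\}$. We also obtain an approximation guarantee for the robust problem.

(3) For every $t$, we construct a $t$-wise independent adversary that stops a cascade after $O(t^2)$ adopters in expectation. This shows that the exponent in (1) is optimal. It also gives graphs with price of correlations $O(t^2/n)$, whose case $t=1$ is the bound of Chen et al.

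All proofs are in the appendix.

## 2 Related Work and Preliminaries

The closest work is Chen et al. (2020), which treats $t=1$ and adapts the price of correlations of Agrawal et al. (2012) to influence maximization. Other robust models, such as that of He and Kempe (2016), keep full independence and perturb the likelihoods. Ramachandra and Natarajan (2020) give tight probability bounds for unions of pairwise independent events.

Benjamini et al. (2012) study monotone functions of $t$-wise independent bits. They show that for any fixed $t$, an infinite percolation cluster on a lattice or regular tree can be created or destroyed. They also show that slightly more than logarithmic independence preserves grid crossings away from criticality. Alon and Nussboim (2008) treat random subgraphs of the complete graph, and Doron et al. (2020) treat spectral sparsifiers of undirected graphs. Our results concern arbitrary directed graphs and likelihoods, including critical ones. The event $\{Z\ge r\}$ is a DNF formula of width $r$, but the general results for such formulas (Bazzi, 2009; Gopalan et al., 2013) require an order of independence larger than the width. We need only about its square root.

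Our proofs borrow several ideas. Locating an edge by bisecting a path is the standard protocol for the game of Karchmer and Wigderson (1990). Comparing a matrix with the pieces on which two inputs differ in a given coordinate is a method from complexity lower bounds (Razborov, 1990; Koutsoupias, 1993; Høyer et al., 2007; Robere et al., 2016). Lemma 3 is a version of the relative entropy bound for explorations of Dewan and Muirhead (2023); see also O'Donnell and Servedio (2007). Our adversary uses random permutations with a prescribed product, as in Kilian (1988), and the amplifier of Moore and Shannon (1956).

### 2.1 Preliminaries

We begin with a deterministic fact. If a configuration $x$ has more adopters than a configuration $y$, then some edge is live in $x$ and not in $y$. We need a description of such edges that does not depend on the size of the graph.

Fix $\mathcal S$ and an integer $r\ge1$, and let $h=\lceil\log_2 r\rceil$. Put
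$$X=\{x\in\{0,1\}^E: Z(x,\mathcal S)\ge r\},\qquad Y=\{y\in\{0,1\}^E: Z(y,\mathcal S)<r\}.$$
For $y\in Y$, let $I(y)$ be its set of adopters. For $x\in X$, let $T(x)$ consist of the first $r$ adopters found by a fixed graph search from $\mathcal S$.

Write the search path to the $i$-th node of $T(x)$ as $v_{i,0}(x),\dots,v_{i,2^h}(x)$, repeating its last node as needed. The first node is a seed and the others lie in $T(x)$. For $1\le i\le r$ and $1\le j\le 2^h$, define
$$e_{ij}(x)=(v_{i,j-1}(x),v_{i,j}(x)),\qquad b_{ij}(x,y)=\mathbf 1[v_{i,j}(x)\in I(y)].$$

**Lemma 1.** *There are functions $g_{ij}:X\times Y\to\{0,1\}$, for $1\le i\le r$ and $1\le j\le 2^h$, such that:*

*(a) each $g_{ij}$ is a product of $h+1$ functions of the form $b_{il}$ or $1-b_{il}$;*

*(b) if $g_{ij}(x,y)=1$, then $e_{ij}(x)$ is an edge that is live in $x$ and not in $y$;*

*(c) $r=|T(x)\cap I(y)|+\sum_{i,j}g_{ij}(x,y)$ for all $(x,y)\in X\times Y$.*

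## 3 The $t$-wise Robust Influence Function

Let $\Theta_t(\mathbf p)$, or $\Theta_t$ for short, be the set of laws on $\{0,1\}^E$ with marginals $\mathbf p$ under which any $t$ or fewer edges are mutually independent. Define the *$t$-wise robust influence function*
$$f^{(t)}(\mathcal S)=\min_{\theta\in\Theta_t}\mathbb E_\theta[R(\tilde{\mathbf c},\mathcal S)].$$
Then $f^{corr}=f^{(1)}\le f^{(2)}\le\dots\le f^{(|E|)}=f^{ic}$. Both ends of this chain are submodular (Kempe et al., 2003; Chen et al., 2020). The functions in between need not be.

**Example 1:** Let edges $e_1$ and $e_2$ lead from nodes $u_1$ and $u_2$ to a common node. From there, a path $e_3,e_4$ leads to a hub. These four edges have likelihood $1/2$, and the hub reaches $M$ leaves with certainty. Write $c_i$ for the state of $e_i$.

Against the single seed $u_i$, the adversary sets $c_i=c_3\oplus c_4$, and the hub is never reached. So $f^{(2)}(\{u_i\})\le3$. On the other hand, every pairwise independent law satisfies
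$$\mathbb P(c_i=c_3=c_4=1)=\tfrac14\,\mathbb P(c_i\ne c_3\oplus c_4),\qquad i=1,2.$$
Since $\mathbb P(c_1\ne c_2)=1/2$, this is at least $1/16$ for some $i$. Hence $f^{(2)}(\{u_1,u_2\})\ge M/16$, and $f^{(2)}$ is not even subadditive.

We therefore study $f^{(t)}$ by comparison with IC. We write $\mathbb P_{ic}$ and $\mathbb E_{ic}$ for the product law with marginals $\mathbf p$.

**Theorem 1 (Square-root law).** *There is an absolute constant $C\ge3$ such that the following holds with*
$$\varepsilon_t=\frac{C\ln^2t}{t}.$$
*For every directed graph, every $\mathbf p$ and $\mathcal S$, all integers $t\ge2$ and $1\le r\le t^2$, and every $\theta\in\Theta_t$,*
$$\Big|\sqrt{\mathbb P_\theta(Z\ge r)}-\sqrt{\mathbb P_{ic}(Z\ge r)}\Big|\le\varepsilon_t\sqrt{1+\mathbb E_{ic}[\min(Z,r)]}.\tag{1}$$
*In particular, $|\mathbb P_\theta(Z\ge r)-\mathbb P_{ic}(Z\ge r)|\le2\varepsilon_t\sqrt{r+1}$.*

The theorem covers cascades that travel along paths with far more than $t$ random edges. The probability of any one such path is not determined by $t$-wise independence.

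Two lemmas lie behind it. For real $s$, let $\mathbf p^{[s]}$ be obtained by multiplying the odds of every edge by $e^s$:
$$p_e^{[s]}=\frac{p_ee^s}{1-p_e+p_ee^s}.$$
The first lemma shows that a shift of the log-odds by about $1/t$ outweighs any choice of higher-order dependence. Its error term depends on the size of the cascade and not on the size of the network.

**Lemma 2.** *Let $t\ge2$, $D=\lfloor t/2\rfloor$, $s>0$, $r\ge1$ and $h=\lceil\log_2r\rceil$. For all $\theta\in\Theta_t(\mathbf p)$ and $\theta'\in\Theta_t(\mathbf p^{[s]})$,*
$$\sqrt{\mathbb P_\theta(Z\ge r)}\le\sqrt{\mathbb P_{\theta'}(Z\ge r)}+\eta,\qquad\text{where }\ \eta=8r^2(2\sqrt r)^{h+1}\sqrt D\,e^{-sD/2}.$$

The second shows that, under IC, the first $r$ adoptions barely respond to a shift much smaller than $1/\sqrt r$.

**Lemma 3.** *Let $|s|\le1$, and let $\mathbb P_{ic}^{[s]}$ be the product law with marginals $\mathbf p^{[s]}$. Then*
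$$\Big|\sqrt{\mathbb P^{[s]}_{ic}(Z\ge r)}-\sqrt{\mathbb P_{ic}(Z\ge r)}\Big|\le|s|\sqrt{\mathbb E_{ic}[\min(Z,r)]}.$$

The square roots in (1) matter, because much of the expected influence may come from rare cascades. They give a relative error bound for expectations.

**Corollary 1.** *For every $t\ge2$, $\theta\in\Theta_t$ and integer $1\le m\le\varepsilon_t^{-2}$,*
$$(1-\varepsilon_t\sqrt m)^2\le\frac{|\mathcal S|+\mathbb E_\theta[\min(Z,m)]}{|\mathcal S|+\mathbb E_{ic}[\min(Z,m)]}\le(1+\varepsilon_t\sqrt m)^2.$$

## 4 $t$-wise Robustness: Maximization and Price of Correlations

### 4.1 The $t$-wise Robust Influence Maximization Problem

Consider the problem $\max_{|\mathcal S|\le k}f^{(t)}(\mathcal S)$. By Example 1, the usual analysis of the greedy algorithm does not apply to $f^{(t)}$. Corollary 1 lets us optimize $f^{ic}$ instead.

**Corollary 2.** *Let $t\ge2$, and let $\mathcal S$ be an $\alpha$-approximate solution to $\max_{|\mathcal S'|\le k}f^{ic}(\mathcal S')$. Suppose that $\mathbb E_{ic}[(Z(\tilde{\mathbf c},\mathcal S)-m)^+]\le\delta f^{ic}(\mathcal S)$ for some $\delta\in[0,1]$ and integer $1\le m\le\varepsilon_t^{-2}$. Then*
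$$f^{(t)}(\mathcal S)\ge\alpha(1-\delta)(1-\varepsilon_t\sqrt m)^2\max_{|\mathcal S'|\le k}f^{(t)}(\mathcal S').$$

The hypothesis involves only the IC cascade of the chosen set, so it can be checked by simulation. The tail condition always holds with $m=n$ and $\delta=0$. Thus for $t\gg\sqrt n\log^2n$, the greedy algorithm of Kempe et al. (2003) is a $(1-1/e-o(1))$-approximation on every graph, although the graph may have order $n^2$ random edges.

### 4.2 Price of Correlations and Correlation Gap

Let $\mathcal S_{ic}$ be an optimal IC seed set. Extending the definitions of Chen et al. (2020), we define the price of correlations and the correlation gap of order $t$ by
$$\mathrm{POC}_t=\frac{f^{(t)}(\mathcal S_{ic})}{\max_{|\mathcal S|\le k}f^{(t)}(\mathcal S)},\qquad\kappa_t(\mathcal S)=\frac{f^{(t)}(\mathcal S)}{f^{ic}(\mathcal S)}.$$
Since $f^{(t)}\le f^{ic}$, we have $1\ge\mathrm{POC}_t\ge\kappa_t(\mathcal S_{ic})$.

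**Theorem 2.** *For every graph on $n$ nodes, every $t\ge2$ and every seed set $\mathcal S$,*
$$\kappa_t(\mathcal S)\ge\min\Big\{\frac14,\ \frac1{32\,\varepsilon_t^2\,n}\Big\}=\Omega\Big(\min\Big\{1,\frac{t^2}{n\log^4t}\Big\}\Big).$$
*If $\varepsilon_t\sqrt n\le1$, then also $\kappa_t(\mathcal S)\ge(1-\varepsilon_t\sqrt n)^2$. The same bounds hold for $\mathrm{POC}_t$, for every budget $k$.*

We now describe an adversary that nearly matches these bounds.

**Example 2:** Fix integers $t,\lambda\ge1$, and put
$$L=t+1,\qquad a=126\lambda^3L,\qquad w=a^2/\lambda.$$
The graph $H(t,\lambda)$ has layers $W_0,\dots,W_L$. The two outer layers have $3a$ nodes each, and every inner layer has $w$ nodes. Each node of $W_{j-1}$ has an edge of likelihood $1/w$ to each node of $W_j$. Choose $A\subset W_0$ and $B\subset W_L$ with $a$ nodes each. A source $u$ has edges of likelihood $1$ to all of $A$, and every node of $B$ has an edge of likelihood $1$ to a sink $z$.

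Under IC, a few disjoint live paths typically cross all the layers, and some of them run from $A$ to $B$. The adversary reconnects these paths between each pair of consecutive layers so that no path from $A$ ends in $B$. This changes only the joint law of all $t+1$ levels of edges. The law of any $t$ levels is unchanged.

**Lemma 4.** *The graph $H(t,\lambda)$ has $O(\lambda^5t^3)$ nodes, and there is a law $\theta\in\Theta_t$ such that*
$$\mathbb P_{ic}(u\text{ reaches }z)\ge1-\frac2\lambda,\qquad\mathbb P_\theta(u\text{ reaches }z)\le\frac5\lambda,$$
$$\mathbb E_\theta[R(\tilde{\mathbf c},\{u\})]\le2+a(t+4)=O(\lambda^3t^2).$$

This example yields two theorems. The first shows that Theorem 1 cannot extend beyond order $t^2$ adopters.

**Theorem 3.** *For every $\delta>0$ there is a constant $C_\delta$ with the following property. For every $t\ge1$, there are a graph, a single seed, a law $\theta\in\Theta_t$ and an integer $r\le C_\delta t^2$ such that*
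$$\mathbb P_{ic}(Z\ge r)\ge1-\delta\quad\text{and}\quad\mathbb P_\theta(Z\ge r)\le\delta.$$

**Theorem 4.** *There is an absolute constant $C'$ such that, whenever $t\ge1$, $n\ge10$ and $n\ge C't^3\log^2n$, some acyclic graph on $n$ nodes has $\mathrm{POC}_t\le C't^2/n$ for $k=1$.*

For $t\ge2$ in this range, the worst-case price of correlations therefore lies between constant multiples of $t^2/(n\log^4t)$ and $t^2/n$.

## 5 Conclusions and Extensions

Independence of order $t$ determines the distribution of the cascade size up to $t^{2-o(1)}$ adopters, and in general no further. The price of correlations accordingly improves quadratically with $t$, up to logarithmic factors.

The bounds improve for undirected graphs, where one random variable governs both directions of an edge. Put $b_{i0}=1$ and use $g_{ij}=b_{i,j-1}-b_{ij}$ in Lemma 1. Identity (c) still holds, and $g_{ij}\ne0$ still identifies an edge that is live in $x$ and not in $y$. The factor $(2\sqrt r)^{h+1}$ in Lemma 2 becomes $2\sqrt r$. So Theorem 1 holds with $\varepsilon_t=O(\log t/t)$.

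Two gaps remain. We do not know whether the logarithmic factors are necessary. Also, Theorem 3 holds for every $t$, but its graph has order $t^3$ nodes. For a given $n$, the least $t$ that guarantees a constant price of correlations is therefore located only between $n^{1/3}$ and $n^{1/2}$, up to logarithms.

## Broader Impact

This work is theoretical, and its constants are not optimized. It indicates which forecasts are sensitive to the independence assumption. Forecasts of small cascades survive hidden higher-order dependence, even in very large networks. Forecasts of network-wide adoption may not.

## References

Agrawal, S., Ding, Y., Saberi, A., and Ye, Y. (2012). Price of correlations in stochastic optimization. *Operations Research*.

Alon, N. and Nussboim, A. (2008). $k$-wise independent random graphs. *FOCS*.

Bazzi, L. (2009). Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing*.

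Benjamini, I., Gurel-Gurevich, O., and Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

Chen, L., Padmanabhan, D., Lim, C. C., and Natarajan, K. (2020). Correlation robust influence maximization. *NeurIPS*. arXiv:2010.14620.

Dewan, V. and Muirhead, S. (2023). Upper bounds on the one-arm exponent for dependent percolation models. *Probability Theory and Related Fields*.

Doron, D., Murtagh, J., Vadhan, S., and Zuckerman, D. (2020). Spectral sparsification via bounded-independence sampling. arXiv:2002.11237.

Gopalan, P., Meka, R., and Reingold, O. (2013). DNF sparsification and a faster deterministic counting algorithm. *Computational Complexity*.

He, X. and Kempe, D. (2016). Robust influence maximization. *KDD*.

Høyer, P., Lee, T., and Špalek, R. (2007). Negative weights make adversaries stronger. *STOC*.

Karchmer, M. and Wigderson, A. (1990). Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*.

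Kempe, D., Kleinberg, J., and Tardos, É. (2003). Maximizing the spread of influence through a social network. *KDD*.

Kilian, J. (1988). Founding cryptography on oblivious transfer. *STOC*.

Koutsoupias, E. (1993). Improvements on Khrapchenko's theorem. *Theoretical Computer Science*.

Moore, E. F. and Shannon, C. E. (1956). Reliable circuits using less reliable relays. *Journal of the Franklin Institute*.

O'Donnell, R. and Servedio, R. (2007). Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*.

Ramachandra, A. and Natarajan, K. (2020). Tight probability bounds with pairwise independence. arXiv:2006.00516.

Razborov, A. (1990). Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica*.

Robere, R., Pitassi, T., Rossman, B., and Cook, S. (2016). Exponential lower bounds for monotone span programs. *FOCS*.

## Appendix: Proofs

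### A.1 Proof of Lemma 1

Put $b_{i0}=1$. Then, for every $j\ge0$, we have $b_{ij}=1$ exactly when $v_{i,j}(x)$ is influenced in $y$.

If $b_{i,2^h}=0$, bisect the interval $[0,2^h]$, always keeping the half whose left end has value $1$ and whose right end has value $0$. After $h$ steps, this stops at an interval $[j-1,j]$. Let $g_{ij}$ be the indicator that $b_{i,2^h}=0$ and that the bisection stops at $[j-1,j]$.

The index $j$ determines the $h$ midpoints examined and their values, which gives (a). If $g_{ij}=1$, then $v_{i,j-1}(x)$ is influenced in $y$ and $v_{i,j}(x)$ is not. The two nodes are therefore distinct, so they form a live edge of $x$, and this edge cannot be live in $y$. This gives (b). Finally, $\sum_jg_{ij}=1-b_{i,2^h}$, and summing over $i$ gives (c). ∎

### A.2 Proof of Lemma 2

Write $\mathbf q=\mathbf p^{[s]}$ and $\rho=e^{-s/2}$. Draw $x\sim\theta$ and $y\sim\theta'$ independently, and ignore configurations of probability zero. An edge with $p_e\in\{0,1\}$ then has the same state in $x$ and $y$. Let $E^*$ be the set of the other edges. For $e\in E^*$, put
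$$\chi_e(x)=\frac{x_e-p_e}{\sqrt{p_e(1-p_e)}},\qquad\psi_e(y)=\frac{y_e-q_e}{\sqrt{q_e(1-q_e)}}.$$
For $F\subseteq E^*$, let $\chi_F=\prod_{e\in F}\chi_e$ and $\psi_F=\prod_{e\in F}\psi_e$.

Since $2D\le t$, the functions $\chi_F$ with $|F|\le D$ are orthonormal under $\theta$. The same holds for the $\psi_F$ under $\theta'$. For functions $\alpha(x)$ and $\beta(y)$, write $\hat\alpha(F)=\mathbb E[\alpha\chi_F]$ and $\hat\beta(F)=\mathbb E[\beta\psi_F]$. Bessel's inequality gives
$$\sum_{|F|\le D}\hat\alpha(F)^2\le\mathbb E[\alpha^2],\qquad\sum_{|F|\le D}\hat\beta(F)^2\le\mathbb E[\beta^2].\tag{2}$$

For a function $M$ on $X\times Y$, define the operator norm
$$\|M\|=\sup_{\alpha,\beta}\big|\mathbb E[\alpha(x)M(x,y)\beta(y)]\big|,$$
where $\alpha$ vanishes outside $X$, $\beta$ vanishes outside $Y$, and $\mathbb E[\alpha^2],\mathbb E[\beta^2]\le1$. We bound the norm of
$$K(x,y)=\sum_{|F|\le D}\rho^{|F|}\chi_F(x)\psi_F(y)$$
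from above and from below. All products of functions are pointwise.

**Step 1: multipliers.** Suppose $g(x,y)=\langle\xi(x),\zeta(y)\rangle$, where the vectors $\xi(x)$ and $\zeta(y)$ have Euclidean lengths at most $c_1$ and $c_2$. By Cauchy–Schwarz,
$$|\mathbb E[\alpha\,gM\,\beta]|\le\|M\|\sum_l\|\alpha\xi_l\|_2\|\beta\zeta_l\|_2\le c_1c_2\|M\|\,\|\alpha\|_2\|\beta\|_2.$$
Hence $\|gM\|\le c_1c_2\|M\|$.

The function $b_{ij}$ is the inner product of the indicator vectors of $\{v_{i,j}(x)\}$ and $I(y)$, and $|I(y)|\le r-1$. So multiplication by $b_{ij}$ or by $1-b_{ij}$ increases the norm by a factor of at most $1+\sqrt{r-1}\le2\sqrt r$. By Lemma 1(a),
$$\|g_{ij}M\|\le(2\sqrt r)^{h+1}\|M\|.\tag{3}$$
Likewise, multiplication by $|T(x)\cap I(y)|$ increases the norm by a factor of at most $\sqrt{r(r-1)}\le r-\frac12$. Multiplying the identity in Lemma 1(c) by $K$ gives
$$r\|K\|\le\Big(r-\frac12\Big)\|K\|+\sum_{i,j}\|g_{ij}K\|,\qquad\text{so}\qquad\|K\|\le2\sum_{i,j}\|g_{ij}K\|.\tag{4}$$

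**Step 2: cancellation.** If $x_e=1$ and $y_e=0$, then $e\in E^*$ and
$$\chi_e(x)\psi_e(y)=-\sqrt{\frac{1-p_e}{p_e}\cdot\frac{q_e}{1-q_e}}=-\frac1\rho.$$
The terms of $K(x,y)$ indexed by $F$ and $F\cup\{e\}$ then cancel whenever $e\notin F$ and $|F|<D$. By Lemma 1(b),
$$g_{ij}K=\rho^Dg_{ij}M_{ij},\qquad\text{where }\ M_{ij}(x,y)=\sum_{|F|=D,\ e_{ij}(x)\notin F}\chi_F(x)\psi_F(y).\tag{5}$$

**Step 3: the remaining terms.** Let $\alpha$ and $\beta$ be as in the definition of the norm. For $e\in E^*$, put $\alpha_e(x)=\alpha(x)\mathbf 1[e_{ij}(x)=e]$. These functions have disjoint supports, so $\sum_e\mathbb E[\alpha_e^2]\le1$. We have
$$\mathbb E[\alpha M_{ij}\beta]=\sum_{|F|=D}\hat\alpha(F)\hat\beta(F)-\sum_{e\in E^*}\ \sum_{|F|=D,\ F\ni e}\hat\alpha_e(F)\hat\beta(F).$$
By (2) and Cauchy–Schwarz, the first sum has absolute value at most $1$. Each set $F$ occurs $D$ times in the double sum, so its absolute value is at most
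$$\Big(\sum_e\mathbb E[\alpha_e^2]\Big)^{1/2}\Big(D\sum_{|F|=D}\hat\beta(F)^2\Big)^{1/2}\le\sqrt D.$$
Thus $\|M_{ij}\|\le2\sqrt D$. There are $r2^h\le2r^2$ pairs $(i,j)$, so (3), (4) and (5) give
$$\|K\|\le2\cdot2r^2\cdot(2\sqrt r)^{h+1}\cdot2\sqrt D\,\rho^D=\eta.$$

**Step 4: the lower bound.** Let $P=\mathbb P_\theta(Z\ge r)$ and $P'=\mathbb P_{\theta'}(Z\ge r)$. We may assume $P>P'$. Take $\alpha=\mathbf 1_X$ and $\beta=\mathbf 1_Y$, so that $\hat\alpha(\emptyset)=P$ and $\hat\beta(\emptyset)=1-P'$. By (2), the other squared coefficients sum to at most $P(1-P)$ and $P'(1-P')$ respectively. Therefore
$$\eta\sqrt{P(1-P')}\ \ge\ \mathbb E[\alpha K\beta]\ \ge\ P(1-P')-\sqrt{P(1-P)P'(1-P')}.$$
Dividing by $\sqrt{P(1-P')}>0$ gives
$$\sqrt{P(1-P')}-\sqrt{P'(1-P)}\le\eta.$$
Write $\sqrt P=\sin\phi$ and $\sqrt{P'}=\sin\phi'$, with $0\le\phi'<\phi\le\pi/2$. The last inequality says that $\sin(\phi-\phi')\le\eta$. The lemma follows from $\sin\phi\le\sin\phi'+\sin(\phi-\phi')$. ∎

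### A.3 Proof of Lemma 3

Explore the cascade as follows, starting with $\mathcal S$ as the set of reached nodes. Repeatedly query the first unqueried edge, in a fixed order, that leads from a reached node to an unreached one. Stop when no such edge remains or when $r$ live edges have been found. Each live answer adds one adopter, so the number of live answers is $\min(Z,r)$.

Let $\mu$ and $\mu'$ be the laws of the transcript under $\mathbb P_{ic}$ and $\mathbb P_{ic}^{[s]}$. For $|s|\le1$, the relative entropy of one answer is
$$\mathrm{KL}\big(\mathrm{Ber}(p_e)\,\|\,\mathrm{Ber}(p_e^{[s]})\big)=\ln(1+p_e(e^s-1))-sp_e\le p_e(e^s-1-s)\le p_es^2.$$
Whether $e$ is queried is independent of its state. The chain rule therefore gives
$$\mathrm{KL}(\mu\|\mu')\le s^2\sum_ep_e\,\mathbb P_{ic}(e\text{ is queried})=s^2\,\mathbb E_{ic}[\min(Z,r)].$$
By Jensen's inequality,
$$\mathrm{KL}(\mu\|\mu')\ge-2\ln\sum_\omega\sqrt{\mu(\omega)\mu'(\omega)}\ge\sum_\omega\Big(\sqrt{\mu(\omega)}-\sqrt{\mu'(\omega)}\Big)^2.$$
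The transcript determines whether $Z\ge r$. Restrict the vectors $\sqrt\mu$ and $\sqrt{\mu'}$ to the transcripts with $Z\ge r$, and apply the triangle inequality in $\ell_2$. ∎

### A.4 Proof of Theorem 1

For $r\le t^2$ we have $h\le2\log_2t+1$. So there is an absolute constant $C_1$ such that, for all $t\ge2$,
$$8r^2(2\sqrt r)^{h+1}\sqrt D\le t^{-1}\exp(C_1\ln^2t).$$
Take $s=2C_1\ln^2t/D$, which makes $\eta\le1/t$ in Lemma 2. Since $D\ge t/3$, we can choose $C\ge3$ so that $\varepsilon_t\ge s+1/t$.

If $s>1$, then (1) is trivial. Otherwise, apply Lemma 2 twice, first to the marginals $(\mathbf p^{[-s]},\mathbf p)$ and then to $(\mathbf p,\mathbf p^{[s]})$. This gives
$$\sqrt{\mathbb P_{ic}^{[-s]}(Z\ge r)}-\frac1t\ \le\ \sqrt{\mathbb P_\theta(Z\ge r)}\ \le\ \sqrt{\mathbb P_{ic}^{[s]}(Z\ge r)}+\frac1t.$$
By Lemma 3, the left side of (1) is at most $s\sqrt{\mathbb E_{ic}[\min(Z,r)]}+1/t$, which proves (1). The last claim follows from $|P-P'|\le2|\sqrt P-\sqrt{P'}|$ for $P,P'\in[0,1]$. ∎

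### A.5 Proofs of Corollaries 1 and 2 and Theorem 2

For a law $\theta$, define the vector
$$\mathbf v_\theta=\Big(\sqrt{|\mathcal S|},\sqrt{\mathbb P_\theta(Z\ge1)},\dots,\sqrt{\mathbb P_\theta(Z\ge m)}\Big).$$
Its squared length is $|\mathcal S|+\mathbb E_\theta[\min(Z,m)]$. We have $m\le\varepsilon_t^{-2}\le t^2$ and $|\mathcal S|\ge1$. So by (1), each of the last $m$ coordinates of $\mathbf v_\theta-\mathbf v_{ic}$ is at most $\varepsilon_t\|\mathbf v_{ic}\|$ in absolute value. Hence $\|\mathbf v_\theta-\mathbf v_{ic}\|\le\varepsilon_t\sqrt m\,\|\mathbf v_{ic}\|$, and the triangle inequality gives Corollary 1.

Since $R\ge|\mathcal S|+\min(Z,m)$, it follows that
$$f^{(t)}(\mathcal S)\ge(1-\varepsilon_t\sqrt m)^2\big(|\mathcal S|+\mathbb E_{ic}[\min(Z,m)]\big).\tag{6}$$
The last factor equals $f^{ic}(\mathcal S)-\mathbb E_{ic}[(Z-m)^+]$. Together with $f^{ic}\ge f^{(t)}$, this gives Corollary 2.

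If $m\le n$, then $\min(Z,m)\ge(m/n)Z$, and (6) gives
$$\kappa_t(\mathcal S)\ge\frac mn(1-\varepsilon_t\sqrt m)^2.$$
When $\varepsilon_t\sqrt n\le1$, taking $m=n$ gives the second bound of Theorem 2. For the first bound, take $m=\min\{n,\lfloor1/(4\varepsilon_t^2)\rfloor\}$ if $\varepsilon_t\le1/2$. If $\varepsilon_t>1/2$, the trivial bound $\kappa_t\ge1/n$ suffices. ∎

### A.6 Proof of Lemma 4

The graph has $2+6a+tw=O(\lambda^5t^3)$ nodes. Call a path from $W_0$ to $W_L$ a *crossing*. Call a configuration *clean* if its live crossings are pairwise node-disjoint.

**Step 1: crossings under IC.** Between a given node of $W_0$ and a given node of $W_L$, the expected number of live crossings is $w^{L-1}w^{-L}=1/w$. So the expected total is $9\lambda$. Let $N_1$ count the live crossings from $A$ to $B$, and let $N_2$ count those from $W_0\setminus A$ to $W_L\setminus B$. Then $\mathbb E[N_1]=\lambda$ and $\mathbb E[N_2]=4\lambda$.

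Let $\Delta$ be the expected number of ordered pairs of distinct live crossings that share a node. Condition on one fixed crossing being live. A second crossing that meets it differs from it on a nonempty proper subset of the layers. Split this subset into maximal intervals.

- An interval of $\ell$ inner layers allows at most $w^\ell$ choices of nodes and requires $\ell+1$ new live edges. It contributes a factor of at most $1/w$. There are at most $L^2$ such intervals.
- An interval of $\ell$ layers that contains one outer layer allows at most $3aw^{\ell-1}$ choices and requires $\ell$ new live edges. It contributes a factor of at most $3a/w$. There are $2L$ such intervals.

Different maximal intervals require disjoint sets of new edges. Using $L\le a$ and $aL/w=1/(126\lambda^2)$, we get
$$\Delta\le9\lambda\Big[\Big(1+\frac{3a}w\Big)^{2L}\Big(1+\frac1w\Big)^{L^2}-1\Big]\le9\lambda\big(e^{7aL/w}-1\big)\le\frac{126\lambda aL}{w}=\frac1\lambda.$$

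Node-disjoint crossings are live independently. Hence $\mathrm{Var}(N_1)\le\lambda+\Delta\le2\lambda$ and $\mathrm{Var}(N_2)\le4\lambda+\Delta\le5\lambda$. By the inequalities of Chebyshev and Markov,
$$\mathbb P_{ic}(|N_1-\lambda|\ge\lambda)\le\frac2\lambda,\qquad\mathbb P_{ic}(N_2\le2\lambda)\le\frac2\lambda,\qquad\mathbb P_{ic}(\text{not clean})\le\frac1\lambda.$$
The source reaches the sink exactly when $N_1\ge1$, which proves the first bound of the lemma. Moreover, with probability at least $1-5/\lambda$, the configuration is clean and $N_1\le N_2$.

**Step 2: reconnecting the crossings.** Take a clean configuration with $\nu$ live crossings, and let $U_j$ be the set of their $\nu$ nodes in $W_j$. Every live edge from $U_{j-1}$ to $U_j$ lies on a live crossing. So these edges form a bijection $\sigma_j:U_{j-1}\to U_j$. Call the other live edges between layers *spare*. No spare edge lies on a live crossing.

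Keep the spare edges, and replace each $\sigma_j$ by an arbitrary bijection from $U_{j-1}$ to $U_j$. We claim that no live crossing of the new configuration uses a spare edge. Suppose one does, and take a maximal run of consecutive spare edges on it. This run starts in $W_0$ or in some $U_i$, and it ends in $W_L$ or in some $U_j$. It therefore extends to a live crossing of the original configuration, a contradiction.

The new configuration is thus clean, with the same sets $U_j$ and the same spare edges. So the clean configurations fall into classes, each indexed by all tuples of bijections $(\sigma_1,\dots,\sigma_L)$. The members of a class have the same number of live edges, so $\theta_{ic}$ is uniform on each class.

The quantity
$$N_1-N_2=|U_0\cap A|+|U_L\cap B|-\nu$$
is constant on a class. Call the class *good* if it is at most $0$. For each good class, we can fix a bijection $\tau:U_0\to U_L$ that maps no node of $A$ into $B$.

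**Step 3: the adversary.** Define $\theta$ as follows. Draw a configuration from $\theta_{ic}$. If it lies in a good class, replace it by a uniformly random member of that class with $\sigma_L\circ\dots\circ\sigma_1=\tau$. After such a replacement $N_1=0$, so $\mathbb P_\theta(u\text{ reaches }z)\le5/\lambda$.

Fix an index $j$. For each choice of the bijections other than $\sigma_j$, exactly one $\sigma_j$ gives the product $\tau$. Within each good class, those other bijections therefore remain independent and uniform. It follows that the edges outside $W_{j-1}\times W_j$ have the same joint law under $\theta$ as under $\theta_{ic}$. Any $t$ edges miss one of the $t+1$ sets $W_{j-1}\times W_j$. Hence $\theta\in\Theta_t$.

Finally, for $0\le j\le t$, a path from $A$ to $W_j$ has at most $t$ edges. Under $\theta$, the expected number of live paths of this kind is therefore $aw^jw^{-j}=a$. Adding the $3a$ nodes of $W_L$, the source and the sink gives $\mathbb E_\theta[R]\le a(t+1)+3a+2$. ∎

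### A.7 Proof of Theorem 3

Take $\lambda=\lceil6/\delta\rceil$ and $r=\lambda(2+a(t+4))=O(\lambda^4t^2)$. Attach $r$ leaves to the sink of $H(t,\lambda)$ by edges of likelihood $1$, and seed the source. By Lemma 4, $\mathbb P_{ic}(Z\ge r)\ge1-2/\lambda$.

The event $Z\ge r$ requires that the sink is reached or that at least $r$ nodes of $H(t,\lambda)$ are influenced. By Lemma 4 and Markov's inequality, its probability under $\theta$ is at most $5/\lambda+1/\lambda\le\delta$. ∎

### A.8 Proof of Theorem 4

Let $H_0=H(t,80)$. Build $H_{j+1}$ from two parallel branches, each consisting of two copies of $H_j$ in series. In all these compositions, terminals are identified. Let $\theta$ use the law of Lemma 4 independently in every copy of $H_0$. A product of $t$-wise independent laws is $t$-wise independent.

Put $\delta_j=4^{-1-2^j}$, so that $\delta_0=1/16$, $\delta_{j+1}=4\delta_j^2$ and $\sum_j\delta_j\le1/12$. We claim that
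$$\mathbb P_{ic}(\text{the source of }H_j\text{ does not reach its sink})\le\delta_j,$$
$$\mathbb P_\theta(\text{the source of }H_j\text{ reaches its sink})\le\delta_j.$$
For $j=0$ this is Lemma 4. Given the claim for $j$, the two probabilities for $j+1$ are at most $(2\delta_j)^2$ and $2\delta_j^2$, which completes the induction.

A cascade can enter a copy of $H_0$ only through that copy's source. So under $\theta$, the source of $H_j$ influences $O(4^jt^2)$ nodes of $H_j$ in expectation.

Let $J=\lceil\log_2\log_2n\rceil$, so that $\delta_J\le n^{-2}$. Form a *chain* by joining $H_0,H_1,\dots,H_J$ in series. It has $O(4^Jt^3)=O(t^3\log^2n)$ nodes. Its source reaches its sink with probability at least $11/12$ under IC, and at most $n^{-2}$ under $\theta$.

For $j\ge1$, the cascade enters $H_j$ only if it crosses $H_{j-1}$. That event is independent of the edges of $H_j$. So under $\theta$, the expected number of influenced nodes in the chain is
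$$O(t^2)\Big(1+\sum_{j\ge1}4^j\delta_{j-1}\Big)=O(t^2).$$

Take two chains with a common source $u$. If $C'$ is large enough, they have at most $n/10$ nodes together. Attach the remaining nodes as leaves to the two sinks, as evenly as possible, by edges of likelihood $1$. Each sink receives between $0.4n$ and $0.5n$ leaves.

Now $f^{ic}(\{u\})\ge\frac{11}{12}\cdot0.9n>0.8n$, while any other node can reach at most $0.6n$ nodes. Hence $\mathcal S_{ic}=\{u\}$ for $k=1$. The law $\theta$ shows that
$$f^{(t)}(\{u\})\le O(t^2)+n\cdot n^{-2}=O(t^2).$$
Seeding either sink influences at least $0.4n$ nodes under every law. Therefore $\mathrm{POC}_t=O(t^2/n)$. ∎
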